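# Exact Recovery in Distributionally Robust Graph Learning: Sharp Thresholds and a Finite Window of Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the moment-uncertain graph learning (MUGL) model of Wang, Pun, and So returns the graph that generated the data when its ambiguity set is a confidence region. For an Erdős–Rényi graph with $m$ nodes and expected degree $d\ge\ln^4m$, we find the range of covariance radii that give exact recovery, with sharp constants at both ends. The answer is then a finite window of sample sizes. For $n$ noiseless signals, $d\ll\sqrt{m/\ln m}$, and the smallest radius that covers the true covariance, recovery holds precisely when
$$m<n<\frac{md}{4\ln(md)},$$
up to factors $1+o(1)$. Thus, collecting more data eventually destroys recovery. A logarithmic barrier moves the upper end to $md^2/\ln^2(md)$, whatever its fixed weight. Above the degree $\sqrt{m/(3\ln m)}$, the window is empty. We also give an explicit radius, independent of $n$, that succeeds with at most $2+o(1)$ times the number of signals required by any estimator. All results extend to noisy signals.

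## I. Introduction

### A. Background and Motivation

A standard way to infer a graph from signals is to minimize a regularized Laplacian quadratic form [2], [3]; see [4] for a recent survey. Wang, Pun, and So [1] gave this approach a statistical basis. Their MUGL model minimizes the worst expected quadratic form over all distributions whose mean and covariance are near the empirical ones. The two radii of this ambiguity set act as regularization parameters, and [1] derives values for them from confidence regions. The resulting guarantee concerns the out-of-sample risk. The experiments in [1], however, use tuned radii and measure how many true edges are found.

These two uses of the model need not agree. Under the signal model of [2], the cost of a node pair is essentially its effective resistance. In a large random graph, this resistance is dominated by the degrees of the two nodes [5], and adjacency contributes only a lower-order term. This leads to two questions:

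- For which radii, if any, does the MUGL model return exactly the true edge set?
- Do the radii prescribed by a confidence region lie in that range?

### B. Our Contributions

We answer both questions for Erdős–Rényi graphs and for both variants of the model in [1].

*1) Recovery Thresholds:* We find explicit thresholds $\tau_-$ and $\tau_+$ for the normalized covariance radius (Theorem 1). Between them, every optimal solution has the true edge set. Outside them, no stationary point does. We know of no earlier exact recovery threshold for Laplacian quadratic form minimization. Existing guarantees in graph signal processing concern other estimators, such as thresholding [6], models for stationary signals [7], and estimators of Gaussian free fields [8].

The proof uses the primal-dual witness method [14]. Its main step shows that the degree terms in the regularizer absorb the degree terms in the resistances, and computes what remains. A related cancellation of node-wise offsets is known for doubly stochastic normalization [15].

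*2) Confidence Radii:* We show that a confidence radius crosses the recovery range as $n$ grows, and we locate the entry and exit points (Corollary 1). A conflict between tuning for prediction and tuning for selection is known for the Lasso [12], and ambiguity radii have been used to tune the graphical Lasso [13]. In the present setting, the conflict takes the form of two sharp transitions in $n$, together with a sharp limit on the density.

*3) Sample Complexity:* A fixed radius recovers the graph from at most $(16+o(1))d^2\ln m$ noiseless signals. We determine the exact constant and prove that no estimator improves it by more than a factor of two (Corollary 2 and Theorem 2). For comparison, the bounds of Kelner et al. [10] specialize to $O(d^3\ln d\,\ln m)$ signals in polynomial time and $O(d^2\ln m)$ signals in time $m^{O(d)}$. Those bounds hold for the much larger class of attractive Gaussian models. Order-wise results for random graphs and minimax lower bounds appear in [9] and [11], respectively.

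### C. Notation

We write $\mathbf 1$ for the all-one vector and $J=\mathbf 1\mathbf 1^\top$. The norms $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\infty$ of a matrix are its spectral norm, Frobenius norm, and largest absolute row sum. All limits are taken as $m\to\infty$, and "whp" means with probability tending to one. Asymptotic bounds are uniform over node indices. We write $j\sim i$ when $j$ is a neighbor of $i$ in the true graph.

### D. Paper Organization

Section II states the results. Section III proves the main theorem from two probabilistic propositions, and Section IV lists what remains open. The Appendix contains the probabilistic arguments.

## II. Exact Recovery by the MUGL Model

### A. Problem Formulation

Let $\mathcal G$ be a graph on $m$ nodes in which each pair is joined independently with probability $p$. Denote its edge set, adjacency matrix, degree matrix, and Laplacian by $\mathcal E$, $A$, $D=\operatorname{Diag}(d_i)$, and $L^*=D-A$. Put $d=mp$ and $\ell=\ln(md)$. Given $\mathcal G$, we observe $n$ independent signals from the factor analysis model of [2]:
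$$\mathbb P^*=\mathcal N(\mu^*,\Sigma^*),\qquad \Sigma^*={L^*}^\dagger+\epsilon^2I .$$
Here, $\mu^*$ is a multiple of $\mathbf 1$ and $\epsilon\ge0$ may depend on $m$. Let $X$ be the data matrix, and let $\widehat\mu$ and $\widehat\Sigma$ be the empirical mean and covariance, both normalized by $1/n$.

Let $\mathcal L_s$ be the set of Laplacians of non-negatively weighted graphs with total edge weight $s$. For $L\in\mathcal L_s$, the ambiguity set of [1] consists of the distributions whose moments satisfy
$$(\mu-\widehat\mu)^\top L(\mu-\widehat\mu)\le\rho_1^2,\qquad\|\Sigma-\widehat\Sigma\|_F\le\rho_2 .$$
By [1, Proposition 2], the MUGL model is
$$\min_{L\in\mathcal L_s}\ \frac1n\operatorname{tr}(X^\top LX)+2\rho_1\|L^{1/2}\widehat\mu\|_2+\rho_2\|L\|_F-\alpha\sum_{i=1}^m\ln L_{ii}.\tag{1}$$
The edge set of $L$ consists of the pairs with $L_{ij}<0$. A stationary point is a feasible point with finite objective value that satisfies the Karush–Kuhn–Tucker (KKT) conditions. The following assumption is in force throughout.

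**Assumption 1.** We have $n/\ln m\to\infty$ and $d\ge\ln^4m$, and one of the following holds:

- (MUGL-o) $\alpha=0$ and $d=o(m)$.
- (MUGL-l) $\alpha\ge\alpha_0s/(md)$ for a constant $\alpha_0>0$, and $d\le\sqrt m$.

With the choice $s=m$ made in [1], every fixed $\alpha>0$ is allowed.

### B. Thresholds for the Radius

Define
$$\sigma^2=\frac1d+\epsilon^2,\qquad \bar n=\frac{n}{(1+\epsilon^2d)^2},\qquad \nu=\frac d{\sqrt{\bar n}},\qquad \tau=\frac{\rho_2d}{\sqrt m}.$$
Thus, $\bar n$ is an effective sample size, $\nu$ is a noise-to-signal ratio, and $\tau$ is the normalized radius. Let $\pi(z)=2\sqrt z$ for MUGL-o and $\pi(z)=z$ for MUGL-l. The thresholds are
$$\tau_-=\max_{0\le z\le\ell}\Big\{\pi(z/d)+\nu\sqrt{2(\ell-z)}\Big\},\qquad \tau_+=1-2\nu\sqrt{\ln m}.\tag{2}$$
For MUGL-o, we have $\tau_-=\sqrt{2\ell(\nu^2+2/d)}$. For MUGL-l, we have $\tau_-=\ell/d+\nu^2d/2$ if $\nu d\le\sqrt{2\ell}$, and $\tau_-=\nu\sqrt{2\ell}$ otherwise. In both cases, with $\tau_0=\pi(\ell/d)=o(1)$,
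$$\max\{\tau_0,\nu\sqrt{2\ell}\}\le\tau_-\le\tau_0+\nu\sqrt{2\ell}.\tag{3}$$

Let $L^0$ be the solution of the convex problem obtained by setting $\rho_1=0$ in (1), and put $\bar\rho_1=\sigma\sqrt s/\ln^2m$.

**Theorem 1 (Sharp recovery thresholds).** *Fix $c\in(0,1)$. Whp, the following hold simultaneously for all $\rho_1\ge0$ and $\rho_2>0$.*

*(a) If $(1+c)\tau_-\le\tau\le\tau_+-c$ and $\rho_1\le\bar\rho_1$, then every optimal solution of (1) has edge set $\mathcal E$. So does every stationary point whose objective value is at most that of $L^0$.*

*(b) If $\tau\le(1-c)\tau_-$ or $\tau\ge\tau_++c$, then no stationary point of (1) has edge set $\mathcal E$.*

The radii may therefore depend on the data. Non-convexity is harmless in part (a), since a convergent descent method started at $L^0$ reaches a stationary point of the required kind.

We say that the model *succeeds* if the conclusion of (a) holds whp for all $\rho_1\le\bar\rho_1$. We say that it *fails* if the conclusion of (b) holds whp for all $\rho_1\ge0$.

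### C. Recovery with Confidence Radii

The smallest radii for which the ambiguity set contains $\mathbb P^*$ for every $L\in\mathcal L_s$ are
$$\rho_1^*=\sqrt s\,\max_{i,j}|\widehat\mu_i-\widehat\mu_j|,\qquad\rho_2^*=\|\widehat\Sigma-\Sigma^*\|_F .$$

**Proposition 1.** *Whp, $\rho_1^*=O(\sigma\sqrt{s\ln m/n})$ and $\rho_2^*=(1+o(1))\,m\sigma^2/\sqrt n$.*

The proof is in Appendix C. In particular, $\rho_1^*=o(\bar\rho_1)$ when $n\ge d^2$, which is the case whenever Theorem 1(a) applies. Only the covariance radius is at issue. We take $\rho_2=\kappa\rho_2^*$ with a deterministic factor $\kappa=\kappa_m\ge1$. This covers conservative confidence radii of order $n^{-1/2}$, such as the leading term in [1, Theorem 2].

**Corollary 1 (Window of sample sizes).** *Fix $c\in(0,1)$, let $\rho_2=\kappa\rho_2^*$, and put $\vartheta=d\sqrt{2\ell}/(\kappa\sqrt m)$.*

*(a) Suppose that $\vartheta\to0$. Let*
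$$n_-=\kappa^2m,\qquad n_+=\kappa^2m\cdot\begin{cases}d/(4\ell)&\text{for MUGL-o},\\ d^2/\ell^2&\text{for MUGL-l}.\end{cases}$$
*The model succeeds if $(1+c)n_-\le\bar n\le(1-c)n_+$. It fails if $\bar n\le(1-c)n_-$ or $\bar n\ge(1+c)n_+$.*

*(b) If $\vartheta\ge1+c$, then the model fails for every sequence of sample sizes. If $\vartheta\le1-c$, then it succeeds for $\bar n=(9+o(1))\kappa^2m$.*

*Proof.* Proposition 1 gives $\tau=(1+o(1))\kappa\sqrt{m/\bar n}$, and hence $\nu\sqrt{2\ell}=(1+o(1))\vartheta\tau$.

If $\vartheta\to0$, then $\tau_-=\tau_0+o(\tau)$ by (3), and $\tau_+=1-o(\tau)$. The range in Theorem 1 becomes $\tau_0<\tau<1$, which gives (a).

If $\vartheta\ge1+c$, then $\tau_-\ge(1+c-o(1))\tau$ for every $n$. If $\vartheta\le1-c$ and $\bar n=(9+o(1))\kappa^2m$, then $\tau\to1/3$. Moreover, $\tau_-\le(1-c)/3+o(1)$ and $\tau_+\ge1-\sqrt2/3-o(1)>1/2$. ∎

For $\kappa=1$, the critical value $\vartheta=1$ corresponds to $d=(1+o(1))\sqrt{m/(3\ln m)}$. In part (a), enlarging the confidence region shifts the window but leaves the ratio $n_+/n_-$ unchanged. The barrier squares this ratio, up to a constant, but does not remove the upper end.

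### D. Recovery with a Tuned Radius

Define
$$n_*=d^2\big(\sqrt{2\ell}+2\sqrt{\ln m}\big)^2,\qquad \tau^\circ=\frac{\sqrt{2\ell}}{\sqrt{2\ell}+2\sqrt{\ln m}}\in\big[\sqrt2-1,\tfrac12\big].$$

**Corollary 2 (Sample complexity of MUGL).** *Fix $c\in(0,1)$. If $\bar n\ge(1+c)n_*$, then the model succeeds with $\rho_2=\tau^\circ\sqrt m/d$. If $\bar n\le(1-c)n_*$, then it fails for all $\rho_2>0$ simultaneously.*

*Proof.* By (2) and (3), we have $\tau_-=\tau^\circ\sqrt{n_*/\bar n}+o(1)$ and $\tau_+=1-(1-\tau^\circ)\sqrt{n_*/\bar n}$. In the first case, $\tau^\circ$ satisfies Theorem 1(a) with a constant margin. In the second case, every $\tau\le\tau^\circ$ meets the first condition of Theorem 1(b), and every $\tau\ge\tau^\circ$ meets the second. ∎

This radius depends on neither $n$ nor $\epsilon$. Its sample complexity is nearly optimal.

**Theorem 2 (Lower bound for all estimators).** *Fix $c\in(0,1)$. If $\bar n\le(1-c)n_*/2$, then every estimator returns $\mathcal E$ with probability tending to zero, even if it knows $p$, $\epsilon$, and $\mu^*$.*

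The proof is in Appendix D.

## III. Analysis of the MUGL Model

We use the quantities
$$\delta_i=\frac{d_i}d-1,\qquad \zeta_i=\frac d{d_i}-1,\qquad \bar d=\frac{2|\mathcal E|}m,\qquad\eta=\sqrt{\frac{\ln m}d},\qquad\chi=\frac{\ln m}{\ln d}.$$
Assumption 1 implies that $\chi\eta$, $\chi\sqrt p$, and $\chi\ln m/\sqrt d$ tend to zero. Note that $\tau_0\asymp\eta$ for MUGL-o and $\tau_0\asymp\eta^2$ for MUGL-l.

### A. Normalization

The graph is connected whp. On this event, $M=L^*+pJ$ has inverse ${L^*}^\dagger+J/(md)$. Adding a multiple of $\mathbf 1$ to a signal does not change (1). We may therefore take the signals to be $\mathcal N(0,\Sigma)$, where $\Sigma=M^{-1}+\epsilon^2I$.

Put $N=n-1$. The sample mean and covariance of Gaussian data have the representation
$$\widehat\mu=\frac{\sigma g}{\sqrt n},\qquad g=\frac{\Sigma^{1/2}g^0}{\sigma},\qquad \frac nN\widehat\Sigma=\Sigma^{1/2}\Big(I+\frac Z{\sqrt N}\Big)\Sigma^{1/2}.$$
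Here, $Z_{ij}=(u_i^\top u_j-N1_{\{i=j\}})/\sqrt N$. The vectors $g^0\in\mathbb R^m$ and $u_1,\dots,u_m\in\mathbb R^N$ are standard Gaussian and independent of each other and of $\mathcal G$. Define
$$K^0=d^2M^{-1}+pJ-dI,\qquad W=\frac{d^2}{\sqrt N}\Sigma^{1/2}Z\Sigma^{1/2}.$$

We rescale $L$ to lie in $\mathcal L=\mathcal L_{|\mathcal E|}$. Since $\operatorname{tr}(JL)=0$ and $\operatorname{tr}L$ is constant, the objective of (1) becomes, up to a positive factor and an additive constant,
$$F(L)=F_\beta(L)+2\beta r|\mathcal E|\sqrt{q(L)},\qquad q(L)=\frac{g^\top Lg}{|\mathcal E|}.$$
In this expression,
$$F_\omega(L)=\operatorname{tr}(KL)+\varrho\|L\|_F-\tilde\alpha\sum_i\ln L_{ii},\qquad K=K^0+W+\omega gg^\top,$$
and
$$\beta=\frac{d^2\sigma^2}N,\qquad r=\frac{\rho_1\sqrt n}{\sigma\sqrt s},\qquad\varrho=\frac nN\tau d\sqrt m,\qquad\tilde\alpha=\frac{nd^2|\mathcal E|}{Ns}\alpha .$$
For MUGL-l, we have $\tilde\alpha\ge\alpha_0d^2/3$ whp.

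Each $F_\omega$ is strictly convex on $\mathcal L$, because no two distinct points of $\mathcal L$ are proportional. The entries of $g$ are almost surely distinct, so $q>0$ on $\mathcal L$. Comparing gradients shows that any stationary point $L$ of $F$ minimizes $F_\omega$ and solves
$$\min_{L'\in\mathcal L}\ \operatorname{tr}(KL')+\frac t2\|L'\|_F^2-\tilde\alpha\sum_i\ln L'_{ii},\tag{4}$$
where
$$\omega=\beta\Big(1+\frac r{\sqrt{q(L)}}\Big),\qquad t=\frac\varrho{\|L\|_F}.\tag{5}$$

### B. Estimates for the Graph and the Noise

**Proposition 2.** *Whp, the following hold.*

*(a) $\delta_i=O(\eta)$, $\sum_i\delta_i^2=O(m/d)$, $\sum_{j\sim i}\delta_j=O(\ln m)$, $\bar d=d+O(1)$, and $\|M-dI\|=O(d\eta)$.*

*(b) $\|(D+A)^{-1}\|_\infty=O(\chi/d)$.*

*(c) $K^0_{ii}=-d\delta_i+O(\ln m)$. For $i\ne j$, we have $K^0_{ij}=A_{ij}(1+\zeta_i)(1+\zeta_j)+H_{ij}$, where*
$$H_{ij}=o(\tau_0),\qquad\sum_{j\sim i}H_{ij}=o(d\tau_0/\chi).$$

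Let $\psi_{ij}=\delta_i+\delta_j$ for MUGL-o and $\psi_{ij}=\delta_i\delta_j$ for MUGL-l.

**Proposition 3.** *Whp, the following hold.*

*(a) $|Z_{ij}|+|g_i|=O(\sqrt{\ln m})$ and $W_{ij}=\nu Z_{ij}+o(\nu\sqrt{\ln m})$. Moreover, $\sum_{j\sim i}W_{ij}=O(\nu\sqrt{d\ln m})$ and $\sum_{j\sim i}g_j=O(\sqrt{d\ln m})$.*

*(b) Every edge satisfies $\psi_{ij}+\nu Z_{ij}\ge-(1+o(1))\tau_-$. Some edge with $g_ig_j\le-1/2$ satisfies $\psi_{ij}+\nu Z_{ij}\le-(1-o(1))\tau_-$.*

*(c) Every non-edge satisfies $Z_{ij}\le(2+o(1))\sqrt{\ln m}$. Some non-edge with $g_ig_j\ge0$ satisfies $Z_{ij}\ge(2-o(1))\sqrt{\ln m}$.*

*(d) There are $\Omega(md)$ edges with $|g_i-g_j|\ge1$.*

The proofs are in Appendices A and B. The rest of this section is deterministic, on the event that both propositions hold.

### C. The Problem Restricted to the True Edges

Fix $t>0$ and $\omega\ge0$. Minimize the objective of (4) over real weights $(w_{ij})$ that are supported on $\mathcal E$ and sum to $|\mathcal E|$, with no sign constraints. For MUGL-l, we require the degrees $k_i=\sum_{j\sim i}w_{ij}$ to be positive. The objective is strongly convex, so there is a unique minimizer. Its Laplacian $L(t,\omega)$ is continuous in $t$.

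Let $\varphi(k)=tk-\tilde\alpha/k$, which means $\varphi(k)=tk$ for MUGL-o. Let $2\theta$ be the multiplier of the sum constraint, and define
$$v_i=\tfrac12\big(\theta-K_{ii}-\varphi(k_i)\big),\qquad y_{ij}=K_{ij}+v_i+v_j\quad(i\ne j).\tag{6}$$
The partial derivative of the objective in $w_{ij}$ is
$$K_{ii}+K_{jj}-2K_{ij}+\varphi(k_i)+\varphi(k_j)+2tw_{ij}=2\theta+2(tw_{ij}-y_{ij}).$$
Hence $tw_{ij}=y_{ij}$ on $\mathcal E$. By the KKT conditions, the solution of (4) has edge set $\mathcal E$ if and only if
$$y_{ij}>0\ \text{ on edges},\qquad y_{ij}\le0\ \text{ on non-edges}.\tag{7}$$
In that case, it equals $L(t,\omega)$.

**Proposition 4 (Expansion of the scores).** *Let $\Delta=t+\tau_-+\omega$. Uniformly in $t>0$ and $\omega\ge0$,*
$$y_{ij}=t+\psi_{ij}+\nu Z_{ij}+\omega g_ig_j+o(\Delta)\quad\text{on edges},\tag{8}$$
$$y_{ij}=t-1+\nu Z_{ij}+\omega g_ig_j+o(1+\Delta)\quad\text{on non-edges}.\tag{9}$$
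*If $\Delta=O(t)$, then $\|L(t,\omega)\|_F=(1+o(1))\,d\sqrt m$.*

*Proof.* Define $\xi\in\mathbb R^m$ by $v_i=(t-1)/2-\zeta_i+\xi_i$, and let $T_{ij}=H_{ij}+W_{ij}+\omega g_ig_j$. By Proposition 2(c),
$$y_{ij}=\begin{cases}t+\zeta_i\zeta_j+T_{ij}+\xi_i+\xi_j&\text{on edges},\\ t-1-\zeta_i-\zeta_j+T_{ij}+\xi_i+\xi_j&\text{on non-edges}.\end{cases}\tag{10}$$

Since $\zeta_j=-\delta_j+O(\eta^2)$, we have $\zeta_i\sum_{j\sim i}\zeta_j=O(d\eta^3)=o(d\tau_0/\chi)$. Propositions 2(c) and 3(a) give $\sum_{j\sim i}T_{ij}=o(d\Delta/\chi)$. Summing (10) over the neighbors of $i$ therefore yields
$$[(D+A)\xi]_i=t(k_i-d_i)+o(d\Delta/\chi).\tag{11}$$
On the other hand, put $Y=\|\xi\|_\infty+\nu\sqrt{\ln m}+\omega\ln m$. Then (6) gives
$$\varphi(k_i)=\theta+1-t+d\delta_i+O(\ln m+Y).\tag{12}$$
The average of the $k_i$ is $\bar d$. We treat the two variants separately.

*Case I: MUGL-o.* Subtracting from (12) its average over $i$ gives $t(k_i-\bar d)=d\delta_i+O(\ln m+Y)$.

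*Case II: MUGL-l.* By (12), the values $\varphi(k_i)$ lie in an interval of length $C(d\eta+Y)$ for a constant $C$. Since $\varphi$ is increasing, this interval contains $\varphi(\bar d)$. For $k>0$,
$$|\varphi(k)-\varphi(\bar d)|=t|k-\bar d|+\tilde\alpha\,|1/k-1/\bar d|.$$
Since $\tilde\alpha\ge\alpha_0d^2/3$, the last term exceeds $Cd\eta$ whenever $|k-\bar d|\ge C'd\eta$, for a large enough constant $C'$. Hence $t|k_i-\bar d|\le C'td\eta+CY$.

Let $\iota=1$ in Case I and $\iota=0$ in Case II. Since $d_i-\bar d=O(d\eta)$, both cases give
$$t(k_i-d_i)=\iota d\delta_i+O(td\eta+\iota\ln m+Y)=\iota d\delta_i+o(d\Delta/\chi)+O(\|\xi\|_\infty).\tag{13}$$
Furthermore,
$$[(D+A)\delta]_i=d\delta_i+d\delta_i^2+\sum_{j\sim i}\delta_j=d\delta_i+O(\ln m).$$
Combining this with (11) and (13), we see that each entry of $(D+A)(\xi-\iota\delta)$ is $o(d\Delta/\chi)+O(\|\xi\|_\infty)$. Proposition 2(b) and the bound $\iota\|\delta\|_\infty=O(\Delta)$ now imply
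$$\xi_i=\iota\delta_i+o(\Delta).$$
Substituting this into (10) proves (8) and (9).

Finally, suppose that $\Delta=O(t)$. By (13), $k_i/d=1+\iota\delta_i/t+o(1)$. In Case I, we have $t=\Omega(\eta)$, so the average of $\delta_i^2/t^2$ is $O(1/\ln m)$. Thus, $\sum_ik_i^2=(1+o(1))md^2$ in both cases. By (8), $w_{ij}=O(\ln m)$. The off-diagonal entries therefore contribute only $O(md\ln^2m)=o(md^2)$ to $\|L(t,\omega)\|_F^2$. ∎

### D. Proof of Theorem 1

*Part (b).* Let $L$ be a stationary point with edge set $\mathcal E$, and take $t$ and $\omega$ from (5). Then $L=L(t,\omega)$ and (7) holds. Applying (8) to the edge supplied by Proposition 3(b) gives
$$(1+o(1))\,t\ge\tau_-+\omega/2 .$$
Hence $\Delta=O(t)$. Proposition 4 and (5) then give $\tau=(1+o(1))t\ge(1-o(1))\tau_-$.

Applying (9) to the non-edge supplied by Proposition 3(c) gives $t+2\nu\sqrt{\ln m}\le1+o(1)$. Hence $\tau\le\tau_++o(1)$. This proves (b).

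*Part (a).* The hypotheses imply $\tau\le1$ and $\nu=O(\tau/\sqrt{\ln m})$. Consequently,
$$\beta=O(\nu/\sqrt n)=o(\tau/\ln m),\qquad\beta r=O(\nu/\ln^2m)=O(\tau/\ln^{5/2}m).\tag{14}$$

We first consider any $\omega=o(\tau/\ln m)$. For $|t/\tau-1|\le c/4$, Propositions 3 and 4 give $y_{ij}\ge c\tau/5$ on edges and $y_{ij}\le-c/2$ on non-edges. Thus, $L(t,\omega)$ solves (4), has edge set $\mathcal E$, and has edge weights at least $c/7$.

Moreover, $t\|L(t,\omega)\|_F=(1+o(1))\,td\sqrt m$. By continuity, this quantity equals $\varrho$ for some $t$ in the stated range. For that $t$, the matrix $L(t,\omega)$ is the unique minimizer of $F_\omega$. Taking $\omega=\beta$ shows that the rescaled $L^0$ has edge weights at least $c/7$ and norm $(1+o(1))d\sqrt m$.

Now let $L$ be a stationary point with $F(L)\le F(L^0)$. By (5), (14), and the preceding argument, it suffices to show that $q(L)=\Omega(1)$. Since $q(L^0)=O(\ln m)$,
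$$F_\beta(L)-F_\beta(L^0)\le2\beta r|\mathcal E|\sqrt{q(L^0)}=O(\tau md/\ln^2m).$$
First-order optimality of $L^0$ and convexity of the other terms of $F_\beta$ give
$$F_\beta(L)-F_\beta(L^0)\ge\varrho\Big(\|L\|_F-\frac{\operatorname{tr}(LL^0)}{\|L^0\|_F}\Big)=\frac{\varrho\|L\|_F}2\Big\|\frac L{\|L\|_F}-\frac{L^0}{\|L^0\|_F}\Big\|_F^2 .$$
Also, $\|L\|_F\ge\operatorname{tr}(L)/\sqrt m=(1+o(1))d\sqrt m$. Therefore, the number $\lambda=\|L^0\|_F/\|L\|_F$ satisfies
$$\lambda\le1+o(1),\qquad\|\lambda L-L^0\|_F^2=O(md/\ln^2m).$$

The matrix $L^0$ places total weight $\Omega(md)$ on the edges in Proposition 3(d). By the Cauchy–Schwarz inequality, so does $\lambda L$, and hence so does $L$. It follows that $q(L)=\Omega(1)$. Every optimal solution is stationary and satisfies $F(L)\le F(L^0)$, so the proof is complete. ∎

## IV. Conclusion

We have determined when the MUGL model recovers an Erdős–Rényi graph exactly. With a suitable fixed radius, it is within a factor of two of the best possible sample complexity. With a confidence radius, it succeeds only in a finite window of sample sizes, and only below an explicit density.

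Our results are asymptotic, and they assume unit edge weights and a constant mean signal. We have not treated degrees below $\ln^4m$ or the barrier variant above degree $\sqrt m$. We also leave open whether some estimator attains the bound $n_*/2$ of Theorem 2.

## Appendix

### A. Proof of Proposition 2

Let $B=A-pJ$, so that $M=D-B$ and $\delta=B\mathbf 1/d$. We use the bound $\|B\|=O(\sqrt d)$, which holds whp for $d\ge\ln m$ [17, Theorem 5.2].

*Part (a).* Bernstein's inequality gives $\delta_i=O(\eta)$ and $\bar d=d+O(1)$. The bounds on $\sum_i\delta_i^2$ and $\|M-dI\|$ follow from the bound on $\|B\|$. Given the neighborhood of $i$, the variable $\sum_{j\sim i}(d_j-1)$ is a sum of independent terms bounded by $2$. Its mean is $d_i(m-2)p$ and its variance is $O(d^2)$. Hence $\sum_{j\sim i}\delta_j=O(\sqrt{\ln m})$.

*Part (b).* The matrix $D^{-1/2}AD^{-1/2}$ is within $O(d^{-1/2})$ of a positive semidefinite matrix of rank one. All its eigenvalues except the largest are therefore $O(d^{-1/2})$. Let $P=D^{-1}A$ and $\Pi=\lim_kP^k$. Both are stochastic matrices, so for a constant $C$,
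$$\|P^k-\Pi\|_\infty\le\min\{2,\ 2\sqrt m\,(C/\sqrt d)^k\}.$$
These bounds sum over $k$ to $O(\chi)$. The claim follows from
$$(D+A)^{-1}=\Big(\tfrac12\Pi+\sum_{k\ge0}(-1)^k(P^k-\Pi)\Big)D^{-1}.$$

*Part (c).* Write $d^2M^{-1}=\sum_{k\ge0}R^{(k)}$, where $R^{(k)}=d^2D^{-1}(BD^{-1})^k$ and $\|R^{(k)}\|\le2d(C/\sqrt d)^k$. On the diagonal, $R^{(0)}_{ii}=d-d\delta_i+O(\ln m)$, and the other terms total $O(1)$. Off the diagonal, $R^{(1)}_{ij}=(A_{ij}-p)(1+\zeta_i)(1+\zeta_j)$. Thus,
$$H_{ij}=O(p\eta)+\sum_{k\ge2}R^{(k)}_{ij}.$$
The tail $\sum_{k\ge3}R^{(k)}$ has spectral norm $O(d^{-1/2})$. By the Cauchy–Schwarz inequality, its sum over $j\sim i$ is $O(1)$.

*Case I: MUGL-o.* For $i\neq j$, Bernstein's inequality gives $(A^2)_{ij}=pd+O(\sqrt{pd\ln m}+\ln m)$. Hence
$$(B^2)_{ij}=O(\sqrt{pd\ln m}+\ln m+pd\eta),\qquad\sum_k|B_{ik}B_{kj}|=O(pd+\ln m).$$
Since $1/d_k=(1+O(\eta))/d$, we obtain $R^{(2)}_{ij}=O(\eta^2+\eta\sqrt p)=o(\eta/\chi)$. Both claims follow, because $d^{-1/2}=o(\eta)$ and $1=o(d\eta/\chi)$.

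*Case II: MUGL-l.* Here $pd\le1$, so $\Pr((A^2)_{ij}\ge k)\le1/k!$ for $i\ne j$. Thus, $\Gamma=1+\max_{i\ne j}(A^2)_{ij}=o(\ln m)$ whp. Using $|B|\le A+pJ$ entrywise and $(A^3)_{ij}\le d_j+d_i\Gamma$, we get
$$R^{(2)}_{ij}=O\Big(\frac{(A^2)_{ij}+1}d\Big),\qquad R^{(3)}_{ij}=O\Big(\frac{(A^3)_{ij}+pd^2}{d^2}\Big)=O\Big(\frac\Gamma d\Big).$$
The terms with $k\ge4$ total $O(1/d)$. Hence $H_{ij}=o(\eta^2)$.

Finally, $\sum_{j\sim i}(A^2)_{ij}$ is twice the number of edges within the neighborhood of $i$. By Bernstein's inequality, this is $O(pd^2+\ln m)=O(d)$. Therefore, $\sum_{j\sim i}H_{ij}=O(1)$, whereas $d\tau_0/\chi\ge\ln d\to\infty$. ∎

### B. Proof of Proposition 3

For vectors $a,b$ independent of $Z$, Bernstein's inequality for sub-exponential variables [18] gives, with probability at least $1-m^{-3}$,
$$|a^\top Zb|\le C\|a\|_2\|b\|_2\sqrt{\ln m}.\tag{15}$$
Proposition 2(a) gives $\|\Sigma^{1/2}/\sigma-I\|=O(\eta)$. Conditioning on $\mathcal G$ and applying (15) and Gaussian tail bounds proves (a). It also gives $g_i=g^0_i+O(\eta\sqrt{\ln m})=g_i^0+o(1)$. Part (d) follows by counting the edges between $\{i:g^0_i\ge1\}$ and $\{i:g^0_i\le-1\}$.

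*Bounds valid for all pairs.* Given $A_{ij}=1$, the variables $\sqrt d\,\delta_i$, $\sqrt d\,\delta_j$, and $Z_{ij}$ are independent. Each degree is $1+\operatorname{Bin}(m-2,p)$, and $\mathbb Ee^{\lambda Z_{ij}}=(1-\lambda^2/N)^{-N/2}$. Thus, for $|\lambda|=O(\sqrt{\ln m})$, each of the three variables has moment generating function at most $\exp((1+o(1))\lambda^2/2+o(1))$.

Apply Chernoff's bound along the directions of an arbitrarily fine fixed net of the unit sphere in $\mathbb R^3$. The expected number of edges is at most $e^\ell$, so whp every edge satisfies
$$d\delta_i^2+d\delta_j^2+Z_{ij}^2\le(2+o(1))\ell .$$
With $z=d(\delta_i^2+\delta_j^2)/2$, we have $\psi_{ij}\ge-\pi(z/d)$. This proves the first claim of (b). A union bound over all pairs proves the first claim of (c).

*Existence of extreme pairs.* We use the following fact.

**Proposition 5.** *Let $V_1,V_2$ be disjoint node sets and let $\mathcal S\subseteq V_1\times V_2$, with $|\mathcal S|\ge m^{\Omega(1)}$. Suppose that these sets are chosen independently of the directions $u_i/\|u_i\|_2$. Then, whp, both $\max_{\mathcal S}Z_{ij}$ and $\max_{\mathcal S}(-Z_{ij})$ are at least $(1-o(1))\sqrt{2\ln|\mathcal S|}$.*

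*Proof.* All norms $\|u_i\|_2$ equal $(1+o(1))\sqrt N$ whp. Replacing them by independent copies changes each off-diagonal $Z_{ij}$ by a factor $1+o(1)$. We may thus assume that the sets are independent of all the $u_i$.

Condition on the sets and on $(u_i)_{i\in V_1}$. The variables $Z_{ij}$ with $(i,j)\in\mathcal S$ are then centered and jointly Gaussian, with covariances $1_{\{j=j'\}}u_i^\top u_{i'}/N$. Whp, their variances are $1+o(1)$ and their other covariances are $o(1)$. The Sudakov–Fernique inequality [18] shows that each expected maximum is at least $(1-o(1))\sqrt{2\ln|\mathcal S|}$. Gaussian concentration completes the proof. ∎

Using only $g^0$, choose disjoint sets $U_1,U_3\subseteq\{i:g^0_i\ge1\}$ and $U_2\subseteq\{i:g_i^0\le-1\}$, each of size $\lceil m/\ln m\rceil$. There are $m^{2-o(1)}$ non-edges between $U_1$ and $U_3$. Proposition 5 gives the second claim of (c).

For (b), fix $c\in(0,1)$, let $z_*$ attain the maximum in (2), and put $z=(1-c)z_*$. For each node of $U_1\cup U_2$, the number of neighbors inside this set is within $O(\sqrt d)$ of its mean, whp. The numbers of neighbors outside the set are independent binomial variables with variance $(1-o(1))d$. They are also independent of the edges inside the set.

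Let $V_1\subseteq U_1$ consist of the nodes whose outside count is at least $\sqrt{zd}$ below its mean. Define $V_2\subseteq U_2$ in the same way for MUGL-o, and with "above" in place of "below" for MUGL-l. Every pair in $V_1\times V_2$ then satisfies
$$\psi_{ij}\le-\pi(z/d)+o(\tau_0),\qquad g_ig_j\le-1/2 .$$

Since $z=o(d^{1/3})$, the binomial moderate deviation estimate shows that each node is selected with probability $e^{-z/2-o(\ell)}$. As $z\le2(1-c)\ln m$, both sets have size at least $m^{1-o(1)}e^{-z/2}\to\infty$ whp. The number of edges between them is therefore at least
$$e^{\ell-z-o(\ell)}\ge\exp\big((1-c)(\ell-z_*)+c\ell/2\big).$$
By Proposition 5, one of these edges has $Z_{ij}\le-(1-o(1))\sqrt{2(1-c)(\ell-z_*)}$. For this edge, $\psi_{ij}+\nu Z_{ij}\le-(1-c-o(1))\tau_-$. Since $c$ is arbitrary, (b) follows. ∎

### C. Proof of Proposition 1

The bound on $\rho_1^*$ follows from Proposition 3(a). For $\rho_2^*$, we return to the original signals and work in an eigenbasis of $\Sigma^*$. By Proposition 2(a), $m-1$ of its eigenvalues $\lambda_i$ equal $(1+o(1))\sigma^2$. The remaining one is $\epsilon^2\le\sigma^2$.

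In this basis, the off-diagonal entries of $\widehat\Sigma-\Sigma^*$ are $\sqrt{N\lambda_i\lambda_j}\,Z'_{ij}/n$, where $Z'$ has the law of $Z$. The diagonal and the exceptional row and column contribute $O(\sigma^4m\ln m/n)$ to the squared norm.

For $i\ne j$, the variables $(Z'_{ij})^2$ have mean one and bounded variance, and they are independent for disjoint pairs. Their sum thus has variance $O(m^3)$ and equals $(1+o(1))m^2$ whp. ∎

### D. Proof of Theorem 2

We show that a local change increases the posterior probability, as is done for block models in [16]. We may condition on $\mathcal G$ being connected. The component of a signal along $\mathbf 1$ is then independent of $\mathcal G$ and of the other components. The experiment is thus equivalent to observing $n$ samples from $\mathcal N(0,\Sigma)$. Define $Z$ from these samples as before, with $N$ replaced by $n$.

The maximum a posteriori rule maximizes the probability of success. It therefore suffices to find, whp, a connected graph with larger posterior probability than $\mathcal G$.

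Deleting an edge $\{i,j\}$ replaces $M$ by $M-bb^\top$, where $b$ is the signed incidence vector of the edge. This matrix is positive definite, so the graph remains connected. By the Sherman–Morrison formula and Proposition 2(a), the new covariance $\Sigma'$ satisfies
$$\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=I+\gamma ff^\top,\qquad\gamma=\frac{2+o(1)}{d^2\sigma^2}=o(1),$$
where $f$ is a unit vector with $\|f-b/\sqrt2\|_2=O(\eta)$. Put $\lambda=1/\nu$, so that $\gamma\sqrt n/2=(1+o(1))\lambda$. The log-likelihood ratio of the new graph against $\mathcal G$ is
$$\frac n2\Big[\frac\gamma{1+\gamma}\Big(1+\frac{f^\top Zf}{\sqrt n}\Big)-\ln(1+\gamma)\Big]=(1+o(1))\lambda f^\top Zf-(1+o(1))\lambda^2.$$
By (15), uniformly over the edges,
$$f^\top Zf=\tfrac12(Z_{ii}+Z_{jj})-Z_{ij}+o(\sqrt\ell).$$

Since $\ell=o(n)$, the chi-square moderate deviation estimate gives $\Pr(Z_{ii}\ge\sqrt\ell)=e^{-(1+o(1))\ell/4}$. Split the nodes with $Z_{ii}\ge\sqrt\ell$ into two halves. Whp, there are $e^{(1/2-o(1))\ell}$ edges between the halves. By Proposition 5, one of them has $Z_{ij}\le-(1-o(1))\sqrt\ell$. For this edge, $f^\top Zf\ge(2-o(1))\sqrt\ell$.

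Let $a_1=\sqrt{2\ln m}$ and $a_2=\sqrt\ell\le a_1$. The hypothesis on $\bar n$ says that $\lambda\le\sqrt{1-c}\,(a_1+a_2)$. Deleting the edge increases the log-prior by $\ln\frac{1-p}p=(1-o(1))(a_1^2-a_2^2)$. Hence the log-posterior increases by at least
$$a_1^2-a_2^2+2a_2\lambda-\lambda^2-o\big(a_1(a_1-a_2+\lambda)\big)=\big(a_1+a_2-\lambda-o(a_1)\big)(a_1-a_2+\lambda)>0 .$$
This completes the proof. ∎

## References

[1] X. Wang, Y.-M. Pun, and A. M.-C. So, "Distributionally robust graph learning from smooth signals under moment uncertainty," arXiv:2105.05458, 2021.

[2] X. Dong, D. Thanou, P. Frossard, and P. Vandergheynst, "Learning Laplacian matrix in smooth graph signal representations," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] V. Kalofolias, "How to learn a graph from smooth signals," in *Proc. AISTATS*, 2016.

[4] X. Dong, H.-T. Wai, S. Chen, L. Toni, and D. Thanou, "From topology learning to graph generation: A unifying perspective," arXiv:2609.02286, 2026.

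[5] U. von Luxburg, A. Radl, and M. Hein, "Hitting and commute times in large random neighborhood graphs," *J. Mach. Learn. Res.*, vol. 15, 2014.

[6] M. G. Rabbat, "Inferring sparse graphs from smooth signals with theoretical guarantees," in *Proc. ICASSP*, 2017.

[7] S. Liu, L. Zhu, and A. M.-C. So, "LogSpecT: Feasible graph learning model from stationary signals with recovery guarantees," in *Proc. NeurIPS*, 2023.

[8] S. Ghosh, S. S. Mukherjee, H.-S. Tran, and U. Gangopadhyay, "Learning networks from Gaussian graphical models and Gaussian free fields," arXiv:2308.02344, 2023.

[9] A. Anandkumar, V. Y. F. Tan, F. Huang, and A. S. Willsky, "High-dimensional Gaussian graphical model selection: Walk summability and local separation criterion," *J. Mach. Learn. Res.*, vol. 13, 2012.

[10] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," arXiv:1905.01282, 2019.

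[11] W. Wang, M. J. Wainwright, and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *Proc. ISIT*, 2010.

[12] N. Meinshausen and P. Bühlmann, "High-dimensional graphs and variable selection with the Lasso," *Ann. Statist.*, vol. 34, 2006.

[13] P. Cisneros-Velarde, A. Petersen, and S.-Y. Oh, "Distributionally robust formulation and model selection for the graphical lasso," in *Proc. AISTATS*, 2020.

[14] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[15] B. Landa, R. R. Coifman, and Y. Kluger, "Doubly stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[16] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

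[17] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
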